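# Sharp Berry–Esseen Bounds and an Edgeworth Expansion for the Conditional Hazard Estimator in High-Dimensional Associated Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the accuracy of the normal approximation for the kernel estimator of a conditional hazard function at a fixed point. The data are stationary and quasi-associated, with a real response and a covariate in a Hilbert space. For Lipschitz kernels, and a conditional law that is continuous and nondegenerate at the point, the standardized estimator is within $C(N_n^{-1/2}+\delta_n)$ of the normal law in Kolmogorov distance. Here $N_n$ is the effective sample size and $\delta_n$ is an explicit sum involving only pairs of observations. The bound extends to the studentized estimator, with additional smoothing and bias terms. If the mean kernel weight is comparable to the small-ball probability, $N_n\to\infty$ and $\delta_n=o(N_n^{-1/2})$, we obtain a one-term Edgeworth expansion. For a model with power-law small balls and bounded pair densities, and for every positive nonincreasing bound on the covariances, we show that the Berry–Esseen bound has the exact worst-case order. In that model the condition for the expansion is also necessary.

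**Keywords:** conditional hazard function; Berry–Esseen bound; Edgeworth expansion; quasi-association; functional data

**MSC:** 62G05; 62G20; 62E17; 60F05

## 1. Introduction

A conditional hazard function describes how the instantaneous risk of an event depends on a covariate, which in many applications is a curve. Confidence intervals for it rest on a normal approximation. With a functional covariate few observations fall near the target, so the size of the approximation error matters.

Quasi-association was introduced by Bulinski and Suquet [2]. It covers positively associated, negatively associated and Gaussian sequences. Daoudi, Chikr Elmezouar and Alshahrani [1, Theorem 3] established asymptotic normality of the kernel conditional hazard estimator for such data. They assume exponentially decreasing covariances, a regularity condition on small balls, a bound on joint small balls, and an effective sample size of larger order than $\log^2 n$.

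Related limit theorems concern the conditional distribution function [3], single-index regression [4], and the conditional hazard for censored associated data [5]. Douge [6] allowed polynomial decay in Hilbertian kernel regression, at the price of a polynomial restriction on the bandwidth. These works prove convergence in law. We know of no Berry–Esseen bound or Edgeworth expansion for the estimator of [1] under quasi-association.

For sums of associated variables with exponentially decreasing covariances, Birkel [7] obtained the rate $n^{-1/2}\log n$. The closest precedent for our method is due to Goldstein and Wiroonsri [8]. They bound the $L^1$ distance for a sum of bounded, positively associated variables by the size of the summands plus the sum of their covariances. Kernel weights are not monotone functions of the data, and coverage probabilities require the Kolmogorov distance, so those results do not apply here. For independent data, Edgeworth expansions of kernel estimators go back to Hall [9].

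We strengthen the theorem of [1] in three ways, all for Lipschitz kernels and a locally continuous, nondegenerate conditional law.

1. Theorem 1 is a finite-sample Berry–Esseen bound with no logarithmic loss. It holds for any small-ball function and any covariance sequence, and it has a studentized version.
2. Theorem 2 identifies the leading error term, when the kernel weights are not degenerate and the dependence term is $o(N_n^{-1/2})$.
3. Theorem 3 shows, in a model with power-law small balls, that neither the rate nor the condition for the expansion can be improved for the standardized estimator.

Section 2 describes the model and Section 3 contains the results. Section 4 treats confidence intervals, Section 5 gives examples, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Model and Estimator

Let $X_i=(R_i,S_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Write $X_i^l$ for the coordinates of $X_i$ in an orthonormal basis, and put $\lambda_k=\sum_{l,m}|\mathrm{Cov}(X_0^l,X_k^m)|$. If the sequence is quasi-associated, then by [6, Lemma 3.1]

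$$|\mathrm{Cov}(u(X_i,i\in I),v(X_j,j\in J))|\le \mathrm{Lip}(u)\,\mathrm{Lip}(v)\sum_{i\in I}\sum_{j\in J}\lambda_{|i-j|}\tag{1}$$

for disjoint finite sets $I,J$ and bounded Lipschitz functions $u,v$. Products of spaces carry the sum of the norms.

Fix $(r,s)$. Let $F^x$ and $f^x$ be the conditional distribution function and density of $S_1$ given $R_1=x$. Put

$$F=F^r(s),\qquad f=f^r(s),\qquad Z=\frac f{1-F},\qquad \phi(t)=\mathbb P(\|R_1-r\|\le t).$$

Given a kernel $K$, a distribution function $H$ and bandwidths $h_K,h_H$, let

$$K_i=K\Big(\frac{\|R_i-r\|}{h_K}\Big),\quad A_i=K_iH'\Big(\frac{s-S_i}{h_H}\Big),\quad B_i=h_HK_i\Big\{1-H\Big(\frac{s-S_i}{h_H}\Big)\Big\}.$$

The estimator of $Z$ studied in [1] is

$$\hat Z=\frac{\sum_{i=1}^nA_i}{\sum_{i=1}^nB_i}.$$

A ratio with zero denominator is set to zero. With $\kappa_j=\int (H')^j$, define

$$Z_n=\frac{\mathbb EA_1}{\mathbb EB_1},\quad Y_i=A_i-Z_nB_i,\quad \sigma_n^2=\frac{\mathbb EY_1^2}{n(\mathbb EB_1)^2},\quad \hat\sigma_n^2=\frac{\kappa_2\hat Z\sum K_i^2}{\sum K_i\sum B_i}.$$

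The standardized estimator, the studentized estimator and the normalized bias are

$$T_n=\frac{\hat Z-Z_n}{\sigma_n},\qquad \hat T_n=\frac{\hat Z-Z}{\hat\sigma_n},\qquad b_n=\frac{Z_n-Z}{\sigma_n}.$$

We also put $\varepsilon_n=\sigma_n/Z_n$. Throughout, $G$ is a standard normal variable with distribution function $\Phi$, and $d_K(T)=\sup_x|\mathbb P(T\le x)-\Phi(x)|$.

## 3. The Accuracy of the Normal Approximation

### 3.1. Assumptions and Notation

The letters $c,C$ denote positive constants that may change from line to line. Let $\mu_j=\mathbb EK_1^j$ and

$$\omega_n=h_H+\sup_{\|x-r\|\le h_K}\int H'(t)\big\{|f^x(s-h_Ht)-f|+|F^x(s-h_Ht)-F|\big\}\,dt .$$

**(P1)** $f>0$, $F<1$ and $\omega_n\to0$.

**(P2)** The density $H'$ is bounded and Lipschitz. The kernel $K:[0,\infty)\to[0,1]$ is Lipschitz and vanishes on $[1,\infty)$, and $\mu_1>0$. The kernel $K$ may depend on $n$.

**(P3)** Inequality (1) holds whenever $I$ is a singleton, with numbers $\gamma_k$ in place of $\lambda_k$.

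The next condition is not needed for Theorem 1.

**(P4)** $\mu_1\ge c\,\phi(h_K)$.

Put $h=\min\{h_H,h_K/\mathrm{Lip}(K)\}$ and $V_i=A_i+h_HK_i$. Define

$$p=\frac{h_H\mu_1^2}{\mu_2},\qquad N_n=\frac{nh_H\mu_2^2}{\mu_4},\qquad w=\Big(\frac{\mu_2}{\mu_1}\Big)^2h,\qquad \rho_k=1+\frac{\mathbb EV_0V_k}{(h_H\mu_1)^2}+\frac{\mathbb EK_0^2K_k^2}{\mu_2^2}.$$

The dependence term is

$$\delta_n=\sum_{k=1}^{n-1}\min\Big\{p\rho_k,\ \frac{\gamma_k}{pw^2}\Big\}.\tag{2}$$

### 3.2. Comments on the Conditions

Suppose that $f^x(y)$ and $F^x(y)$ differ from $f$ and $F$ by at most $C(\|x-r\|^{\beta_1}+|y-s|^{\beta_2})$ for $x$ near $r$ and all $y$. Suppose also that $0<\beta_1,\beta_2\le1$ and $\int|t|^{\beta_2}H'(t)\,dt<\infty$. Then

$$\omega_n=O(h_K^{\beta_1}+h_H^{\beta_2}).\tag{3}$$

Condition (P4) corresponds to $C_1>0$ in [1], where $C_j=\lim\mu_j/\phi(h_K)$. By Jensen's inequality it gives $\mu_j\asymp\phi(h_K)$ for $j\le4$. Hence

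$$p\asymp h_H\phi(h_K),\qquad N_n\asymp nh_H\phi(h_K),\qquad w\asymp h.$$

Under (P4), the $\rho_k$ are bounded if two conditions hold uniformly in $k$: the joint small-ball probability of $(R_0,R_k)$ is $O(\phi^2)$, and $S_0$, $S_k$ and $(S_0,S_k)$ have bounded conditional densities given $(R_0,R_k)$. When the $\rho_k$ are bounded, splitting the sum (2) where its two entries cross gives

$$\delta_n\le Cp\log\frac1{pw}\ \ \text{ if }\gamma_k\le Ce^{-ck},\qquad \delta_n\le Cp\,(pw)^{-2/a}\ \ \text{ if }\gamma_k\le Ck^{-a},\ a>1.\tag{4}$$

### 3.3. The Berry–Esseen Bound

**Theorem 1.** *Assume (P1)–(P3). There are $\omega_0,C>0$, depending only on $H$, $f$ and $F$, such that whenever $\omega_n\le\omega_0$,*

$$d_K(T_n)\le C\,(N_n^{-1/2}+\delta_n),\tag{5}$$

$$d_K(\hat T_n)\le C\,(N_n^{-1/2}+\delta_n+\omega_n+|b_n|).\tag{6}$$

*Moreover, $|b_n|\le C\sqrt{np}\,\omega_n$.*

The proof uses three lemmas.

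**Lemma 1.** *Under the hypotheses of Theorem 1, $N_n\le np$. For $j\le4$,*

$$\mathbb EA_1^j=h_H\mu_j\{\kappa_jf+O(\omega_n)\},\qquad \mathbb EV_1^j\le Ch_H\mu_j .$$

*Furthermore,*

$$\mathbb EB_1=h_H\mu_1\{1-F+O(\omega_n)\},\qquad \mathbb EY_1^2=h_H\mu_2\{\kappa_2f+O(\omega_n)\},$$

$$Z_n=Z+O(\omega_n),\qquad \sigma_n^2=\frac{\kappa_2Z}{(1-F)\,np}\{1+O(\omega_n)\}.$$

*If $g_i$ stands for $K_i$, $K_i^2$ or $B_i$, then*

$$\mathbb E\Big(\frac{\sum g_i}{n\mathbb Eg_1}-1\Big)^2\le C\,\frac{h_H+\delta_n}{N_n}.\tag{7}$$

Now let $\xi_1,\dots,\xi_n$ be bounded, centered, identically distributed variables with $n\mathbb E\xi_1^2=1$. Put $W=\sum\xi_i$ and

$$\Delta_i=\sup_{u,v}|\mathrm{Cov}(u(\xi_i),v(\xi_j,j\ne i))|,\qquad \Delta=\sum_i\Delta_i .$$

The supremum is over real 1-Lipschitz functions, with the $\ell^1$ norm for $v$.

**Lemma 2.** *With an absolute constant $C$, $\ d_K(W)\le C\,(n\mathbb E|\xi_1|^3+\Delta)$.*

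**Lemma 3.** *If (P3) holds and $\xi_i=g(X_i)$, then*

$$\Delta\le2n\sum_{k=1}^{n-1}\min\big\{\mathbb E|\xi_0\xi_k|+(\mathbb E|\xi_0|)^2,\ \mathrm{Lip}(g)^2\gamma_k\big\}.$$

**Proof of Theorem 1.** We may assume $N_n\ge1$. Lemma 1 gives the bound on $b_n$, and also $\varepsilon_n\asymp\sigma_n\asymp(np)^{-1/2}\le N_n^{-1/2}$.

For $|x|\le1/\varepsilon_n$, let $z=Z_n+x\sigma_n\in[0,2Z_n]$. Let $v(z)$ be the standard deviation of $A_1-zB_1$, and set

$$\xi_i=\frac{A_i-zB_i-\mathbb E(A_1-zB_1)}{\sqrt n\,v(z)}.$$

When $\sum B_i>0$, the inequality $\hat Z\le z$ is equivalent to $\sum(A_i-zB_i)\le0$. Also $\mathbb E(A_1-zB_1)=-x\,v(Z_n)/\sqrt n$. Using (7) to bound $\mathbb P(\sum B_i=0)$, we get

$$\mathbb P(T_n\le x)=\mathbb P\Big(W\le x\,\frac{v(Z_n)}{v(z)}\Big)+O\Big(\frac{h_H+\delta_n}{N_n}\Big).\tag{8}$$

We have $|v(z)-v(Z_n)|\le|z-Z_n|h_H\mu_2^{1/2}$ and $v(Z_n)^2\asymp h_H\mu_2$. So the ratio in (8) is $1+O(|x|\sigma_nh_H^{1/2})$, and it lies in $[1/2,2]$ if $\omega_0$ is small. Therefore

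$$|\Phi(x\,v(Z_n)/v(z))-\Phi(x)|\le C\sigma_nh_H^{1/2}.\tag{9}$$

Next,

$$|\xi_i|\le \frac{C(V_i+\mathbb EV_1)}{(nh_H\mu_2)^{1/2}},\qquad \mathrm{Lip}(\xi_i)^2\le \frac C{nh^2h_H\mu_2}\le \frac C{npw^2}.$$

Since $\mu_3^2\le\mu_2\mu_4$, Lemmas 1 and 3 give

$$n\mathbb E|\xi_1|^3\le CN_n^{-1/2},\qquad \Delta\le C\delta_n.\tag{10}$$

Lemma 2 now yields the bound in (5) for $|x|\le1/\varepsilon_n$. The other values of $x$ follow by monotonicity, because $\Phi(-1/\varepsilon_n)\le C\varepsilon_n$.

For (6), we use the identity

$$\hat T_n=(T_n+b_n)(1+\varepsilon_nT_n)^{-1/2}\Lambda_n,\qquad \Lambda_n^2=\frac{\sigma_n^2\sum K_i\sum B_i}{\kappa_2Z_n\sum K_i^2}.\tag{11}$$

Let $\eta=N_n^{-1/2}+\omega_n+|b_n|$, which we may assume small. By Lemma 1 and Chebyshev's inequality, $|\Lambda_n-1|\le C\eta$ outside an event of probability $C(h_H+\delta_n)$. By (5), $|T_n|\le\eta^{-1/2}$ outside an event of probability $C(\eta+\delta_n)$. Off these two events,

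$$|\hat T_n-T_n|\le C\eta(1+T_n^2).$$

The maps $y\mapsto y\pm C\eta(1+y^2)$ are increasing on $|y|\le\eta^{-1/2}$. Thus, for $|x|\le\log(1/\eta)$, the probability $\mathbb P(\hat T_n\le x)$ lies between the two values $\mathbb P(T_n\le x\pm C'\eta(1+x^2))$, up to an error $C(\eta+\delta_n)$. Apply (5), and use monotonicity for larger $|x|$. ∎

### 3.4. The Edgeworth Expansion

Put $\alpha_n=\mu_1\mu_3\kappa_3/(\mu_2\kappa_2)^2$. Under (P4), $\alpha_n\asymp1$ and $\varepsilon_n\sim\{\kappa_2/(fnp)\}^{1/2}\asymp N_n^{-1/2}$.

**Theorem 2.** *Assume (P1)–(P4), $N_n\to\infty$ and $\delta_n=o(N_n^{-1/2})$. Then, uniformly in $x$,*

$$\mathbb P(T_n\le x)=\Phi(x)-\frac{\varepsilon_n\alpha_n}6(x^2-1)\Phi'(x)+o(N_n^{-1/2}).\tag{12}$$

*If also $N_n^{1/2}\omega_n\to0$, then, uniformly in $x$,*

$$\mathbb P(\hat T_n\le x)=\Phi(x-b_n)+\frac{\varepsilon_n}6\{3x^2-\alpha_n(x^2-1)\}\Phi'(x)+o(N_n^{-1/2}).\tag{13}$$

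The proof uses the following refinement of Lemma 2 for triangular arrays.

**Lemma 4.** *Suppose that $|\xi_i|\le\tau=\tau_n$, where $\tau\to0$, $n\tau^2\to\infty$ and $\Delta=o(\tau)$. Suppose that for each $L>0$ there is $c_L>0$ such that, for large $n$,*

$$n\,\mathbb E(1-\cos t\xi_1)\ge c_Lt^2\qquad(|t|\le L/\tau).\tag{14}$$

*Then, with $m_3=n\mathbb E\xi_1^3$ and uniformly in $x$,*

$$\mathbb P(W\le x)=\Phi(x)-\frac{m_3}6(x^2-1)\Phi'(x)+o(\tau).$$

**Proof of Theorem 2.** Take any sequence $x=x_n$ with $|x|\le1/\varepsilon_n$, and define $\xi_i$ as in the proof of Theorem 1. By (P4) and (10), we have $|\xi_i|\le\tau:=CN_n^{-1/2}$, $n\tau^2\asymp1/p\to\infty$ and $\Delta=o(\tau)$. Lemma 1 gives $m_3=\varepsilon_n\alpha_n(1+o(1))$.

We check (14). For $|t|\le L/\tau$, we can write $t\xi_1=y\{A_1+O(h_H)\}$, where $|y|\asymp|t|N_n^{-1/2}$ and $|y|\le L'$ for a constant $L'$.

The function $H'$ is continuous and tends to zero at infinity. So there is a compact interval $I$ on which $0<H'\le1/(2L')$. By (P4), $\mathbb P(K_1\ge c')\ge c'\phi(h_K)$ for some $c'>0$. Given $R_1=x'$ with $\|x'-r\|\le h_K$, the event $(s-S_1)/h_H\in I$ has probability at least $h_H(f|I|-\omega_n/\min_IH')$.

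Hence, for large $n$, there is an event of probability at least $c_Lp$ on which $c_L|y|\le|t\xi_1|\le1$. This proves (14).

Lemma 4, (8) and (9) give (12) along the sequence $x_n$, and therefore uniformly on $|x|\le1/\varepsilon_n$. Monotonicity covers the remaining $x$.

Now suppose that $N_n^{1/2}\omega_n\to0$. Then $b_n\to0$ and $\eta^4:=N_n^{1/2}(h_H+\delta_n)\to0$. Apply Chebyshev's inequality to (7) at the level $\eta N_n^{-1/2}$. It shows that $\Lambda_n=1+o(\varepsilon_n)$ outside an event of probability $O(\eta^2N_n^{-1/2})$. By (12), $\mathbb P(|T_n|>\varepsilon_n^{-1/2})=o(\varepsilon_n)$. Off these two events, (11) gives

$$\hat T_n=T_n+b_n-\tfrac12\varepsilon_nT_n^2+o(\varepsilon_n)(1+T_n^2),$$

with a deterministic bound on the $o(\varepsilon_n)$ factor.

Invert the increasing upper and lower bounds, as in the proof of (6). For $|x|\le\log N_n$, the probability $\mathbb P(\hat T_n\le x)$ lies, up to $o(\varepsilon_n)$, between two values of the form

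$$\mathbb P\big(T_n\le x-b_n+\tfrac12\varepsilon_nx^2\pm o(\varepsilon_n)(1+x^2)\big).$$

Now (13) follows from (12), with monotonicity for larger $|x|$. ∎

### 3.5. Optimality

Fix $d>0$. Let $P_0$ be the law of $(r+De_1,S)$, where $e_1$ is the first basis vector, $\mathbb P(D\le t)=t^d$ on $[0,1]$, and $S$ is independent of $D$ and uniform on $[s-1,s+1]$. Thus $\phi(t)=t^d$.

Let $(\Gamma_k)$ be any positive nonincreasing sequence. Denote by $\mathcal C$ the class of stationary quasi-associated sequences with marginal law $P_0$ such that, for every $k\ge1$:

- $\lambda_k\le\Gamma_k$;
- the law of $(X_0,X_k)$ is at most $2P_0\otimes P_0$.

Put

$$p_*=h_Hh_K^d,\qquad w_*=\min(h_K,h_H),\qquad \delta_n^*=\sum_{k=1}^{n-1}\min\Big\{p_*,\frac{\Gamma_k}{p_*w_*^2}\Big\}.$$

**Theorem 3.** *Let $K$ and $H$ be fixed and satisfy (P2). Suppose that $h_K,h_H\to0$ and $np_*\to\infty$. Then:*

*(a) $\displaystyle\sup_{\mathcal C}d_K(T_n)\asymp(np_*)^{-1/2}+\min(1,\delta_n^*)$.*

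*(b) The expansion (12) holds for every process in $\mathcal C$ if and only if $\delta_n^*=o((np_*)^{-1/2})$.*

*(c) $T_n$ converges in law to $G$ for every process in $\mathcal C$ if and only if $\delta_n^*\to0$.*

The lower bounds come from a single process, which does not depend on $n$.

**Lemma 5.** *In the setting of Theorem 3, suppose that $(np_*)^{1/2}\delta_n^*$ is bounded away from zero on an infinite set of integers. Then there are a process in $\mathcal C$ and $c>0$ such that, for infinitely many $n$ in that set,*

$$\mathbb Ee^{-G^2/2}-\mathbb Ee^{-T_n^2/2}\ge c\min(1,\delta_n^*).$$

**Proof of Theorem 3.** Uniformly over $\mathcal C$, conditions (P1)–(P4) hold, $\rho_k\le C$, $N_n\asymp np_*$ and $\delta_n\le C\delta_n^*$. Theorems 1 and 2 therefore give the upper bound in (a) and sufficiency in (b) and (c).

For $g(x)=e^{-x^2/2}$, integration by parts gives

$$\mathbb Eg(G)-\mathbb Eg(T_n)=\int g'(x)\{\mathbb P(T_n\le x)-\Phi(x)\}\,dx .$$

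The right side is at most $2d_K(T_n)$. It is $o(N_n^{-1/2})$ if (12) holds, because $g'$ is odd and the correction in (12) is even. Lemma 5 thus gives necessity in (b) and (c).

The independent sequence belongs to $\mathcal C$, and for it (12) gives $d_K(T_n)\asymp(np_*)^{-1/2}$. This proves the lower bound in (a) along any subsequence on which $(np_*)^{1/2}\delta_n^*$ is bounded. Every other subsequence has a further subsequence on which this quantity tends to infinity, and there Lemma 5 applies. ∎

## 4. Confidence Bands

Let $u=\Phi^{-1}(1-\zeta/2)$ and $I_n=[\hat Z-u\hat\sigma_n,\ \hat Z+u\hat\sigma_n]$. As in [1], the band is pointwise in $(r,s)$. Computing it requires no estimate of $\phi$ or of the covariances.

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$|\mathbb P(Z\in I_n)-(1-\zeta)|\le C\,(N_n^{-1/2}+\delta_n+\omega_n+|b_n|).$$

*Under the hypotheses of (13),*

$$\mathbb P(Z\in I_n)=1-\zeta+O(b_n^2)+o(N_n^{-1/2}).$$

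**Proof.** The first statement follows from (6). For the second, the even correction in (13) cancels between $u$ and $-u$, and $\Phi(u-b)-\Phi(-u-b)=1-\zeta+O(b^2)$. ∎

## 5. Examples

### 5.1. Exponential Decay

**Corollary 2.** *Let $K$ be fixed. Assume (P1)–(P4), (3), bounded $\rho_k$, $\gamma_k\le Ce^{-ck}$ and $\phi(t)=O(t)$. Suppose that*

$$nh_H\phi(h_K)\to\infty,\qquad \{nh_H\phi(h_K)\}^{1/2}(h_K^{\beta_1}+h_H^{\beta_2})\to0.$$

*Then (12) and (13) hold.*

**Proof.** Both $h_H$ and $\phi(h_K)$ are $o(N_n^{-1/2})$. Hence $N_n/n\asymp p=o(1/N_n)$, that is, $N_n=o(n^{1/2})$. Also $p,w\ge c/n$. By (4), $N_n^{1/2}\delta_n\le CN_n^{3/2}n^{-1}\log n\to0$, so Theorem 2 applies. ∎

This is the setting of [1], with the logarithmic bandwidth condition removed and with an expansion in place of the limit.

The proofs in [1] use the slightly weaker pair bounds $\mathbb EK_0K_k=O(\phi^2)$ and $\mathbb EA_0A_k=O(h_H^2\phi^2)$. These give $\rho_k\le C/h_H$, hence $\delta_n=O(\phi(h_K)\log n)$. This tends to zero when $N_n/\log^2n\to\infty$, since $\phi(h_K)=o(N_n^{-1/2})$. So (5) also recovers the limit theorem of [1] under those bounds.

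A kernel that is Lipschitz on $[0,1]$ but jumps at $1$ can be treated when $\phi$ is Hölder continuous near zero. Extend $K(\cdot/h_K)$ linearly to zero across a shell of width $n^{-L}$. For large $L$, the shell contains no observation with probability $1-O(1/n)$, and still $\log(1/w)=O(\log n)$. Since (P2) allows $K$ to depend on $n$, Corollary 2 remains valid under the sufficient conditions for bounded $\rho_k$ in Section 3.2. The population quantities are then those of the extended kernel.

### 5.2. Polynomial Decay

In Theorem 3, take $\Gamma_k=k^{-a}$ with $a>1$, and $h_K=h_H$. We have $\delta_n^*\ge p_*\min\{n-1,\lfloor(p_*w_*)^{-2/a}\rfloor\}$. Together with (4), this gives

$$\sup_{\mathcal C}d_K(T_n)\asymp(nh_K^{d+1})^{-1/2}+\min\big\{1,\ h_K^{\,d+1-2(d+2)/a}\big\}.$$

For $h_K=n^{-1/(d+3)}$, the following statements hold throughout $\mathcal C$ exactly in the ranges shown.

| Statement | Range of $a$ |
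|---|---|
| $T_n$ is asymptotically normal | $a>2+2/(d+1)$ |
| $d_K(T_n)=O(N_n^{-1/2})$ | $a\ge2+4/d$ |
| Expansion (12) | $a>2+4/d$ |

### 5.3. Brownian Covariates

Let $(X_i)$ be a centered Gaussian sequence. Suppose that $R_0$ is a Brownian motion in $L^2[0,1]$, and that $S_0$ is a continuous linear functional of $R_0$ plus independent nondegenerate noise. Let the cross-covariance at lag $k$ be $(1+k)^{-a}$ times the covariance of $X_0$, with $a>2$.

This sequence is quasi-associated [10], with $\lambda_k=O(k^{-a})$ in the eigenbasis. Take $r=0$, $K(u)=(1-u^2)_+$, $h_H=h_K$, and $H$ with a finite first moment. Then $\omega_n=O(h_K)$.

Here $\log\phi(t)\sim-1/(8t^2)$ [11]. So $N_n\to\infty$ forces $h_K\ge c(\log n)^{-1/2}$, and undersmoothing then forces $nh_H\phi(h_K)=o(\log n)$. The bandwidth conditions of [1] cannot be met. We show that Theorem 1 still applies.

Gaussian measures are log-concave, so $y\mapsto\mathbb P(K_1>y)$ is log-concave on $[0,1)$. Let $y_0$ be the point where it equals $\phi(h_K)/2$. Then $\mathbb P(K_1>y)\le\phi(h_K)2^{-y/y_0}$ for $y\ge y_0$. It follows that $\mu_j\asymp\phi(h_K)y_0^j$ for $j\le4$. Taking $y=3/4$ shows that $y_0\ge ch_K^2$. Hence

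$$p\asymp h_K\phi(h_K),\qquad N_n\asymp np,\qquad w=p^{o(1)}.$$

Put $\varrho_k=(1+k)^{-a}$. Nelson's inequality [12] gives $\mathbb Eg(X_0)g(X_k)\le\|g(X_0)\|_{1+\varrho_k}^2$. Interpolating between $L^1$ and $L^2$, we obtain $\rho_k\le Cp^{-2\varrho_k/(1+\varrho_k)}$.

Split (2) at $k=p^{-1+2\vartheta}$, with $\vartheta>0$ small. Since $\varrho_k<1$ and $\varrho_k\to0$, the first part is $O(p^c)$. The second is $O(p^{(1-2\vartheta)(a-1)-1}w^{-2})$, which is $O(p^c)$ because $a>2$. Choosing $nh_K\phi(h_K)=(\log n)^{1/2}$, we conclude from (6) that

$$d_K(\hat T_n)=O\big((\log n)^{-1/4}\big).$$

## 6. Conclusions and Perspectives

Under (P1)–(P3), quasi-association adds at most $C\delta_n$ to the Berry–Esseen bound that holds for independent data. In the power-law model this cost is exact in the worst case, and it determines when the Edgeworth expansion survives.

Our lower bounds concern the standardized estimator in that model. Matching lower bounds for rapidly varying small-ball functions, simultaneous bands and censored responses are left for future work.

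## Appendix A

**Proof of Lemma 1.** Given $R_1=x$, the conditional means of $H'((s-S_1)/h_H)^j$ and $H((s-S_1)/h_H)$ are

$$h_H\int H'(t)^jf^x(s-h_Ht)\,dt\qquad\text{and}\qquad\int H'(t)F^x(s-h_Ht)\,dt .$$

This gives the moments of $A_1$, $B_1$ and $V_1$. Since $0\le B_1\le h_HK_1$, we have $\mathbb EY_1^2=\mathbb EA_1^2+O(h_H^2\mu_2)$. The formulas for $Z_n$ and $\sigma_n$ follow. Hölder's inequality $\mu_2^3\le\mu_1^2\mu_4$ gives $N_n\le np$.

For (7), let $g_i$ be $K_i$, $K_i^2$ or $B_i/h_H$. Each is a $C/h$-Lipschitz function of $X_i$, and

$$\mathbb Eg_0\ge c\mu_2,\qquad \mathbb Eg_0^2\le C\frac{\mu_4}{\mu_2^2}(\mathbb Eg_0)^2,\qquad \mathbb Eg_0g_k\le C\rho_k(\mathbb Eg_0)^2 .$$

Since $h\mu_2=wp/h_H\ge wp$, (P3) gives

$$|\mathrm{Cov}(g_0,g_k)|\le C(\mathbb Eg_0)^2\min\{\rho_k,\gamma_k/(wp)^2\}.$$

The left side of (7) is therefore at most $C\{h_H/N_n+\delta_n/(np)\}$. ∎

**Proof of Lemma 2.** We use Stein's method with the concentration approach of Chen and Shao; see [13]. Step 2 replaces independence in that approach.

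Put $\beta=n\mathbb E|\xi_1|^3\ge n^{-1/2}$ and $W_i=W-\xi_i$. Let $\xi'$ be a copy of $\xi_1$ independent of everything else. We may assume $\Delta\le1$, so that $\mathbb EW^2\le2$.

*Step 1: concentration.* Let $Q(t,\ell)=n^{-1}\sum_i\mathbb P(|W_i-t|\le\ell)$. For $\ell\ge\beta$, define

$$g(y)=\max\{-3\ell,\min(y-t,3\ell)\},\quad u(x)=|x|\min(|x|,\ell),\quad v(y)=\min\{1,(2-|y-t|/\ell)_+\}.$$

Then $x\{g(y+x)-g(y)\}\ge u(x)v(y)$ and $\mathrm{Lip}(u)\,\mathrm{Lip}(v)=2$. Consequently,

$$3\sqrt2\,\ell\ge\mathbb EWg(W)\ge-\Delta+\sum_i\mathbb Eu(\xi_i)v(W_i)\ge-3\Delta+n\mathbb Eu(\xi_1)\,Q(t,\ell).$$

Since $u(x)\ge x^2-|x|^3/(4\ell)$, we have $n\mathbb Eu(\xi_1)\ge3/4$. Therefore

$$Q(t,\ell)\le6(\ell+\beta)+4\Delta\qquad\text{for all }\ell\ge0.\tag{A1}$$

*Step 2: decoupling.* Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $M(x,y)=x^2\Psi(y/|x|)$, with $M(0,y)=0$.

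The function $e^{-v}\Psi(e^v)$ belongs to the Schwartz class. So it equals $\int e^{\mathrm i\theta v}k(\theta)\,d\theta$ for a rapidly decreasing $k$. Taking $v=\log(y/|x|)$ gives

$$M(x,y)=\int|x|^{1-\mathrm i\theta}\,y_+^{1+\mathrm i\theta}\,k(\theta)\,d\theta .$$

Both sides vanish if $x=0$ or $y\le0$. Each of the two powers is Lipschitz with constant $(1+\theta^2)^{1/2}$. Separating real and imaginary parts, we obtain for either sign

$$|\mathbb EM(\xi_i,\pm(W_i-t))-\mathbb EM(\xi',\pm(W_i-t))|\le C\Delta_i.\tag{A2}$$

*Step 3: comparison of tails.* Let

$$J_-(t)=\sum_i\mathbb E\xi_i^2\mathbf 1\{W_i-t>|\xi_i|\},\qquad J_+(t)=\sum_i\mathbb E\xi_i^2\mathbf 1\{W_i-t\ge-|\xi_i|\},$$

and $\bar P(t)=n^{-1}\sum_i\mathbb P(W_i>t)$. We have

$$x^2\mathbf 1\{y>|x|\}\ge M(x,y)\ge x^2\mathbf 1\{y\ge2|x|\}.$$

So (A2) and then (A1) give

$$J_-(t)\ge\bar P(t)-n\mathbb E[\xi'^2Q(t,2|\xi'|)]-C\Delta\ge\bar P(t)-C(\beta+\Delta).$$

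The same argument with the opposite sign gives $J_+(t)\le\bar P(t)+C(\beta+\Delta)$. Define

$$J(t)=\sum_i\mathbb E\,\xi_i^2\int_0^1\mathbf 1\{W_i+u\xi_i>t\}\,du .$$

It lies between $J_-(t)$ and $J_+(t)$. Moreover, separating the cases $|\xi_i|\le n^{-1/2}$ and $|\xi_i|>n^{-1/2}$,

$$|\mathbb P(W>t)-\bar P(t)|\le\frac1n\sum_i\mathbb P(|W_i-t|\le|\xi_i|)\le Q(t,n^{-1/2})+J_+(t)-J_-(t).$$

Hence $\sup_t|\mathbb P(W>t)-J(t)|\le C(\beta+\Delta)$.

*Step 4: Stein's equation.* Let $g_x$ be the bounded solution of $g'(y)-yg(y)=\mathbf 1\{y\le x\}-\Phi(x)$. It is 1-Lipschitz, and $yg_x(y)$ increases from $\Phi(x)-1$ to $\Phi(x)$ [13, Chapter 2]. Thus $g_x'(y)=\int\mathbf 1\{y>t\}\,\nu_x(dt)$ for a signed measure $\nu_x$ of total variation at most $2$.

Write $\xi_ig_x(W)=\xi_ig_x(W_i)+\xi_i^2\int_0^1g_x'(W_i+u\xi_i)\,du$ and take expectations. This gives

$$\Big|\mathbb P(W\le x)-\Phi(x)-\int\{\mathbb P(W>t)-J(t)\}\,\nu_x(dt)\Big|\le\Delta.\tag{A3}$$

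Step 3 completes the proof. ∎

**Proof of Lemma 3.** We may assume $u(0)=0$. Choose any set $I$ of indices different from $i$. Let $v_I$ be $v$ with the arguments outside $I$ set to zero. By (P3),

$$|\mathrm{Cov}(u(\xi_i),v_I)|\le\mathrm{Lip}(g)^2\sum_{j\in I}\gamma_{|i-j|}.$$

Also $|u(\xi_i)|\le|\xi_i|$ and $|v-v_I|\le\sum_{j\notin I,\,j\ne i}|\xi_j|$. Therefore

$$|\mathrm{Cov}(u(\xi_i),v-v_I)|\le\sum_{j\notin I,\,j\ne i}\{\mathbb E|\xi_i\xi_j|+(\mathbb E|\xi_0|)^2\}.$$

Assign each $j$ to the cheaper of the two bounds, and sum over $i$. ∎

**Proof of Lemma 4.** Fix $L$ and consider $|t|\le T:=L/\tau$. Implied constants may depend on $L$ unless we say otherwise. Let $\psi(t)=\mathbb Ee^{\mathrm itW}$ and $\chi(t)=\mathbb Ee^{\mathrm it\xi_1}$. Then $|\chi-1|\le t^2/(2n)\to0$ uniformly.

*Step 1: comparison with independent summands.* We derive a differential equation, in the spirit of Tikhomirov [14], but in a thinning parameter $y\in[0,1]$. Let

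$$\Pi(y)=\mathbb E\prod_j\{1+y(e^{\mathrm it\xi_j}-1)\},$$

and let $\Pi_i(y)$ be the same expectation without the $i$th factor. Every factor has modulus at most one, so each product is $|t|$-Lipschitz for the $\ell^1$ norm. Hence

$$\Pi'=(\chi-1)\sum_i\Pi_i+O(t^2\Delta),\qquad \Pi=\{1+y(\chi-1)\}\Pi_i+O(t^2\Delta_i).$$

It follows that

$$\Pi'=\frac{n(\chi-1)}{1+y(\chi-1)}\,\Pi+O(t^2\Delta).$$

By (14), and since $n|\chi-1|^2=o(t^2)$, the coefficient of $\Pi$ has real part at most $-ct^2$. The homogeneous solution is $\{1+y(\chi-1)\}^n$. Variation of constants gives

$$|\chi(t)|^n\le e^{-ct^2},\qquad |\psi(t)-\chi(t)^n|\le C\Delta.\tag{A4}$$

Esseen's concentration inequality [15, Chapter III] states that $\sup_y\mathbb P(|W-y|\le1/T)\le C_0T^{-1}\int_{-T}^T|\psi|$, with $C_0$ absolute. By (A4) and dominated convergence, $\int_{-T}^T|\psi|\to\sqrt{2\pi}$. So, with another absolute constant $C_0$ and for large $n$,

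$$\sup_y\mathbb P(|W-y|\le1/T)\le C_0\tau/L.\tag{A5}$$

*Step 2: expansion of $J$.* The function $1-J$ from the proof of Lemma 2 is a distribution function. For independent summands it is the zero-bias law of Goldstein and Reinert; see [13]. Its characteristic function is

$$\psi^*(t)=\sum_i\mathbb E\,k_t(\xi_i)e^{\mathrm itW_i},\qquad k_t(x)=\frac{x(e^{\mathrm itx}-1)}{\mathrm it}.$$

The function $k_t$ is $2\tau$-Lipschitz on $[-\tau,\tau]$. Put $\chi^*=n\mathbb Ek_t(\xi_1)$ and $\bar\psi=n^{-1}\sum_i\mathbb Ee^{\mathrm itW_i}$. Then

$$\psi^*=\chi^*\bar\psi+O(\tau|t|\Delta),\qquad \psi=\chi\bar\psi+O(t^2\Delta/n).$$

We have $t^2/n=O(\tau|t|)$ and $\chi^*/\chi-1=O(\tau|t|)$. With (A4), these relations give

$$\psi^*-\psi=(\chi^*/\chi-1)\chi^n+O(\tau|t|\Delta).$$

For fixed $t$, the first term on the right is $\frac12\mathrm itm_3e^{-t^2/2}+o(\tau)$. It is bounded by $C\tau|t|e^{-ct^2}$. By dominated convergence,

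$$\int_{-T}^T\Big|\psi^*-\psi-\tfrac12\mathrm itm_3e^{-t^2/2}\Big|\frac{dt}{|t|}=o(\tau)+O(\Delta)=o(\tau).$$

We use the smoothing inequality [15, Chapter V, Theorem 1]. For a distribution function $F_1$ and a function $F_2$ of bounded variation with the same limits at infinity,

$$\sup|F_1-F_2|\le C_0\int_{-T}^T|\hat F_1-\hat F_2|\frac{dt}{|t|}+C_0\sup_{|y-y'|\le C_0/T}|F_2(y)-F_2(y')|,$$

where the hats denote Fourier–Stieltjes transforms and $C_0$ is absolute. Take $F_1=1-J$ and $F_2(y)=\mathbb P(W\le y)-\frac12m_3\Phi'(y)$. By (A5), the last term is at most an absolute constant times $\tau/L$. Since $L$ is arbitrary,

$$\mathbb P(W>y)-J(y)=-\tfrac12m_3\Phi'(y)+o(\tau)\qquad\text{uniformly in }y.$$

*Step 3: conclusion.* Insert this in (A3). Multiply Stein's equation by $(y^3-3y)\Phi'(y)$ and integrate by parts. This gives $\int\Phi'\,d\nu_x=\frac13(x^2-1)\Phi'(x)$, and the lemma follows. ∎

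**Proof of Lemma 5.** In this proof write $p,w,\delta$ for $p_*,w_*,\delta_n^*$, and put $N=np$ and $\bar\delta=\min(1,\delta)$. On the given set of integers, $N^{-1/2}=O(\bar\delta)$. Since every $\Gamma_k$ is positive and $pw\to0$, we have $\delta/p\to\infty$, so $p=o(\bar\delta)$.

Pass to a subsequence on which the same bandwidth is always the smaller one. Let $\pi$ denote the coordinate $D$ if that bandwidth is $h_K$, and the coordinate $S$ otherwise.

*Step 1: hidden signs.* For fixed $n$, let $c_n=0$ and

$$c_k=\frac{\min\{1,\Gamma_k/(pw)^2\}}{\max(1,\delta)}\qquad(1\le k<n).$$

This sequence is nonincreasing, and $p\sum c_k=\bar\delta$. With independent standard normal variables $G_{i,m}$, define

$$U_i=\sqrt{1-c_1}\,G_{i,0}+\sum_{m=1}^{n-1}\Big(\frac{c_m-c_{m+1}}{m+1}\Big)^{1/2}\sum_{l=0}^mG_{i-l,m},\qquad \theta_i=\mathrm{sign}(U_i).$$

The $U_i$ have variance one. Their correlation at lag $k\ge1$ is

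$$r_k=\sum_m(c_m-c_{m+1})\Big(1-\frac k{m+1}\Big)_+ .$$

It lies in $[0,c_k]$ for $k<n$ and vanishes for $k\ge n$. Also $0\le\mathrm{Cov}(\theta_0,\theta_k)=\frac2\pi\arcsin r_k\le r_k$.

For $m<n$, the sum $\sum_{k\ge1}(1-k/n)(1-k/(m+1))_+$ lies in $[m/4,m/2]$. Hence

$$\Sigma^2:=\mathrm{Var}\sum_{i=1}^nU_i\asymp n\Big(1+\sum c_k\Big)\asymp n\bar\delta/p.$$

Let $\Theta=\sum_{i=1}^n\theta_i$ and $U=\Sigma^{-1}\sum_{i=1}^nU_i$. Then $\mathbb E\Theta^2\le\Sigma^2$ and $\mathbb E\Theta U=(\mathbb E|G|)\,\Sigma$, where $\mathbb E|G|>3/4$. Splitting the last expectation at $|\Theta|=\Sigma/2$ and using Hölder's inequality gives

$$\tfrac34\le\tfrac12+\{3\,\mathbb P(|\Theta|\ge\Sigma/2)\}^{1/4}.$$

Thus $\mathbb P(|\Theta|\ge\Sigma/2)\ge c$.

*Step 2: a perturbation at one scale.* In the coordinates $(u,v)=(D/h_K,(s-S)/h_H)$, the measure $P_0$ is locally $p$ times the fixed measure $\frac d2u^{d-1}du\,dv$.

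The function $K(u)H'(v)$ is continuous and not identically zero. It vanishes at $u=1$ and as $|v|\to\infty$. So we can fix two disjoint compact rectangles in $(0,1)\times\mathbb R$ such that:

- they have equal measure;
- they share their side in the coordinate other than $\pi$;
- the integrals of $K(u)H'(v)$ over them differ.

Let $E^+$ and $E^-$ be the corresponding sets of values of $(D,S)$, where $E^+$ has the larger values of $\pi$. Put $q=c_0(\mathbf 1_{E^+}-\mathbf 1_{E^-})$. For a small constant $c_0\le1/4$ and large $n$,

$$0<\int\pi q\,dP_0\le pw/2,\qquad\Big|\int Y_1q\,dP_0\Big|\asymp p.\tag{A6}$$

Given $\theta$, let the $X_i$ be independent with densities $1+\theta_iq$ relative to $P_0$. Their unconditional law is $P_0$. We have $T_n=W/(1+\eta)$, where

$$W=\frac{\sum Y_i}{(n\mathbb EY_1^2)^{1/2}},\qquad \eta=\frac{\sum B_i}{n\mathbb EB_1}-1 .$$

By (A6), the conditional mean $M=\mathbb E(W\mid\theta)$ satisfies $|M|\asymp|\Theta|(p/n)^{1/2}$. Step 1 therefore gives

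$$\mathbb EM^2\le C\bar\delta,\qquad \mathbb E\min(M^2,1)\ge c\bar\delta.\tag{A7}$$

The conditional variance of $W$ is

$$v_\theta=1+O(|\Theta|/n+p)=1+O(N^{-1/2}|M|+p).$$

The conditional variance of $\eta$ is $O(h_H/N)$, and its conditional mean is $O(h_H|\Theta|/n)$. So $\mathbb E\eta^2\le Ch_H/N$.

Let $g(x)=e^{-x^2/2}$. Since $g$ and $xg'(x)$ are bounded, $|g(T_n)-g(W)|\le C|\eta|$.

Given $\theta$, the variable $W-M$ is a sum of independent centered terms bounded by $CN^{-1/2}$. Its third cumulant is $m_\theta=O(N^{-1/2})$, and its characteristic function is

$$e^{-v_\theta t^2/2}\,(1-\mathrm im_\theta t^3/6)+O\big(N^{-1}(t^4+t^6)\big).$$

This follows by expanding the logarithm when $|t|\le N^{1/6}$, and it is trivial otherwise. Multiply by $e^{\mathrm itM}\Phi'(t)$, integrate, and take real parts. The cubic term then carries the factor $\sin tM$, so

$$\mathbb E(g(W)\mid\theta)=2^{-1/2}e^{-M^2/4}+O(N^{-1/2}|M|+N^{-1}+p).$$

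Since $\mathbb Eg(G)=2^{-1/2}$, (A7) gives, for large $n$,

$$\mathbb Eg(G)-\mathbb Eg(T_n)\ge c\bar\delta-C\big\{(\bar\delta/N)^{1/2}+N^{-1}+p+(h_H/N)^{1/2}\big\}\ge c\bar\delta/2.\tag{A8}$$

*Step 3: one process for infinitely many $n$.* Choose $n_1<n_2<\cdots$ in the subsequence, and index the objects above by $j$. Let the $n_j$ grow so fast that $q_j$ is supported in $\{h_K(n_{j+1})<D\le h_K(n_j)\}$ and

$$\sum_{l>j}p_l\le n_j^{-2},\qquad\sum_{l>j}(p_lw_l)^2\le\Gamma_{n_j}.$$

Take independent sign sequences $\theta^{(j)}$. Given all of them, let the $X_i$ be independent with densities $1+\sum_j\theta_i^{(j)}q_j$.

This process is stationary with marginal $P_0$. The $q_j$ have disjoint supports, so its pair densities are at most $2$.

At sample size $n_j$, the perturbations with $l<j$ lie where the kernel vanishes and do not affect the law of $T_{n_j}$. Those with $l>j$ change the law of the sample by $O(1/n_j)=o(\bar\delta_j)$ in total variation. So (A8) persists, with a smaller constant.

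Only the conditional mean of $\pi$ depends on the signs. Hence

$$\lambda_k=\mathrm{Cov}(\pi(X_0),\pi(X_k))=\sum_j\Big(\int\pi q_j\,dP_0\Big)^2\mathrm{Cov}(\theta_0^{(j)},\theta_k^{(j)}).$$

Let $j$ be the first index with $n_j>k$. The earlier terms vanish. By (A6), the $j$th term is at most $\Gamma_k/4$, and the later terms add up to at most $\Gamma_{n_j}/4\le\Gamma_k/4$. Thus $\lambda_k\le\Gamma_k$.

It remains to check quasi-association, which we do by the monotone comparison of Newman [16]. Let $u$ and $v$ be bounded 1-Lipschitz functions of $(X_i)_{i\in I}$ and $(X_i)_{i\in J}$, where $I$ and $J$ are disjoint. Put $\pi_I=\sum_{i\in I}\pi(X_i)$.

The functions $\pi_I\pm u$ are nondecreasing in each $\pi$-coordinate. Raising a sign moves mass from $E^-$ to $E^+$ in that coordinate only. So the conditional means of $\pi_I\pm u$ given the signs are nondecreasing functions of the independent normal variables of Step 1. The same holds for $\pi_J\pm v$.

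Nondecreasing functions of independent variables are nonnegatively correlated [17]. With conditional independence, this gives $\mathrm{Cov}(\pi_I\pm u,\pi_J\pm v)\ge0$ for all four choices of signs. Adding these inequalities in pairs yields

$$|\mathrm{Cov}(u,v)|\le\mathrm{Cov}(\pi_I,\pi_J)=\sum_{i\in I}\sum_{j\in J}\lambda_{|i-j|}.$$

The process therefore belongs to $\mathcal C$. ∎
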